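# Conditionally tight bounds for output-sensitive tuning of linkage-based clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Seiler and Sharma tune a $d$-parameter mixture of single, median and complete linkage over several metrics by listing the $R$ pieces of the parameter space on which the sequence of merges is constant. On $n$ points their algorithm takes time $R^2n^3$, up to logarithms and factors depending on $d$. We determine how far this bound can be improved, assuming the $\forall\exists$ case of the Quantified Strong Exponential Time Hypothesis and ignoring factors polynomial in $d$, $\log n$ and the bit length. Time $R^an^b$ is achievable for all such mixtures if and only if
$$a\ge1,\qquad b\ge3,\qquad 2a+b\ge7 .$$
Thus $R^2n^3$ is optimal for $R\le n^2$, and for larger polynomial $R$ the optimal bound is $Rn^5$. The hard instances use median linkage with polylogarithmically many metrics, and it is hard even to decide whether some piece has zero loss. Under the ordinary Strong Exponential Time Hypothesis, the exponent $3$ cannot be lowered for general $d$, whatever fixed power of $R$ and whatever factor depending on $d$ is allowed. For $d\le2$, in contrast, we achieve time $Rn^2$.

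## 1 Introduction

In data-driven algorithm design, the parameters of an algorithm are chosen by empirical risk minimization (ERM) over sample instances [GR16, BNVW17]. The loss is typically piecewise constant in the parameters, and the number of pieces seen in practice can be far below the worst-case bounds [BDL20]. Balcan, Seiler and Sharma [BSS24] therefore measure the cost of ERM against the number $R$ of pieces that actually occur.

For linkage-based clustering they traverse an *execution tree*, which records the merges made at every parameter value. The tree has up to about $Rn$ nodes. Each node has up to $n^2$ candidate merges, and each candidate is tested by a linear program with up to about $R$ constraints. The product is $R^2n^3$. Clustering once per piece would cost only about $Rn^2$, so two of the factors look avoidable. Long stretches of the tree do not branch, and the linear programs share most of their constraints. We show that, under fine-grained complexity hypotheses, neither factor can be removed in general.

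| Setting | Prior work [BSS24] | Our upper bound | Running time excluded |
|---|---|---|---|
| any $d$, $R\le n^2$ | $R^2n^3$ | $R^2n^3$ | $R^2n^{3-\varepsilon}$ ($\forall\exists$-SETH) |
| any $d$, $R\ge n^2$ | $R^2n^3$ | $Rn^5$ | $Rn^{5-\varepsilon}$ ($\forall\exists$-SETH) |
| large constant $d$ | $R^2n^3$ | as above | $Rn^{3-\varepsilon}$ (SETH) |
| $d=2$ | $Rn^3$ | $Rn^2$ | none claimed |

*Table 1: Time to list the pieces of one instance. Our bounds omit factors polynomial in $d$, $\log n$ and the bit length. The lower bounds are for median linkage and hold separately at each polynomial scale $n^\gamma$ of $R$. In the third row, $d$ depends on $\gamma$ and $\varepsilon$. The hypotheses are stated in Section 2.2.*

### 1.1 Our contributions

1. We list the pieces in time $\tilde O(Rn^3\min\{R,n^2\})$ (Theorem 3.2), and in time $\tilde O(Rn^2)$ when $d\le2$ (Theorem 3.3).
2. Our main result is a matching lower bound for general $d$ under $\forall\exists$-SETH (Theorem 5.1). It identifies all achievable pairs of exponents (Corollary 5.3). If the hypothesis holds for sparse formulas, then $d=O((\log\log n)^2)$ suffices. The bound then also applies to algorithms that spend a factor $d!$, as the one in [BSS24] does.
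3. Under SETH alone, time $Rn^{3-\varepsilon}$ is impossible for a sufficiently large constant $d$, even when $R$ is an arbitrarily small power of $n$ (Theorem 5.2).

The lower bounds concern a yes/no question about the minimum loss, so they also apply to algorithms that do not enumerate pieces.

### 1.2 Key insights and challenges

The input has only about $n^2$ distances per metric, so a cubic bound must come from the way they interact. In a mixture of medians, the distances at which successive merges occur can fall as well as rise. We build a growing cluster, the *clock*, whose merge distances pass through $N$ arbitrary affine functions of the parameter. Meanwhile $N^2$ other pairs wait. To know that none of them interrupts the clock anywhere in a region, one must settle $N^3$ linear programs over that region.

We also need many regions, each with up to $N^2$ constraints. The difficulty is to keep $R$ small, since $N^2$ parameter-dependent distances normally create a huge number of merge sequences. Our *sweeper* solves this problem. Once any pair reports a violated constraint by merging, it absorbs the remaining relevant points in a predetermined order. Each constraint then adds at most one piece.

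### 1.3 Related work

*Tuning linkage-based clustering.* Parameterized linkage families were introduced in [BNVW17]. Execution trees for one parameter were developed in [BDL20] and extended to several parameters in [BSS24], whose family and median linkage we study. The closest hardness result is due to Sharma [Sha26], who proves that tuning the exponent of power-mean linkage is NP-hard. That construction also uses growing clusters, guards and a cleanup cluster. It encodes assignments in exponentially many parameter intervals, and does not bound the cost per piece. Lower bounds for a single clustering run appear in [ACH19, BDG+24]. We know of no earlier lower bound for the present family beyond the cost of reading the input and writing the output.

*Fine-grained complexity.* Splitting the variables of a formula and listing partial assignments follows Williams [Wil05]. The Chinese remainder encoding in Section 5.3, and the squaring that turns it into halfspace tests, are taken from [Wil18]. We also use the standard lifting to a paraboloid. The hypothesis $\forall\exists$-SETH is a two-block case of the Quantified SETH of Bringmann and Chaudhury [BC19], and is an analogue for formulas of the Hitting Set conjecture [AVW16].

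## 2 Preliminaries

### 2.1 Linkage families and their pieces

An instance consists of a set $S$ of $n$ points and several metrics on $S$, given as matrices of $L$-bit integers. Single, median and complete linkage assign to clusters $A,B$ the minimum, median and maximum of their $|A||B|$ cross distances. The median of $M$ numbers, counted with multiplicity, is the $\lceil M/2\rceil$-th smallest.

Fix a nonempty subset of these linkages. Pairing each with each metric gives functions $D^{(0)},\dots,D^{(d)}$. Let $\blacktriangle=\{\alpha\in\mathbb R^{d+1}_{\ge0}:\sum_j\alpha_j=1\}$, with vertices $\mathbf v_0,\dots,\mathbf v_d$. The distance of a pair of clusters $e=\{A,B\}$ at $\alpha\in\blacktriangle$ is
$$D_e(\alpha)=\sum_{j=0}^d\alpha_jD^{(j)}(A,B).$$
Starting from singletons, the algorithm repeatedly merges a closest pair. Its sequence of merges is the *run* at $\alpha$. Ties are broken lexicographically by the smallest point indices of the two clusters. Our hard instances contain ties, but their analysis works for any fixed priority order on pairs.

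Call $\alpha$ *generic* if it is interior to $\blacktriangle$ and distinct functions $D_e$ take distinct values at $\alpha$. The nodes of the *execution tree* are the prefixes of runs at generic parameters. If the merges of a prefix have distance functions $H_1,\dots,H_t$, its *cell* is the full-dimensional polytope
$$Q=\{\alpha\in\blacktriangle:\ H_i(\alpha)\le D_e(\alpha)\text{ for all }i\le t\text{ and all }e\text{ available at step }i\}.\tag{1}$$
The generic points of $Q$ are exactly the generic parameters whose run begins with this prefix. The *pieces* are the cells of the leaves, and $R$ is their number. As in [BSS24], behavior that occurs only on piece boundaries is ignored.

**Definition 1.** The problem *List* asks for the runs of all $R$ pieces. The problem *ZeroLoss* asks, given $C^*\subseteq S$, whether the run of some piece forms the cluster $C^*$.

Consider the target clustering that consists of $C^*$ and singletons. The Hamming loss of [BDL20, BSS24] vanishes exactly when the target is a pruning of the cluster tree, that is, when $C^*$ is formed. So ZeroLoss is a special case of ERM on one instance. It is solved by scanning the output of List.

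Throughout, $\tilde O$ hides factors polynomial in $d$, $L$ and $\log n$.

### 2.2 Complexity hypotheses

**SETH** [IP01]. For every $\varepsilon>0$ there is $k$ such that satisfiability of $k$-CNF formulas on $s$ variables cannot be decided in time $O(2^{(1-\varepsilon)s})$.

By the sparsification lemma [IPZ01], SETH implies the same statement for CNF formulas with at most $ks$ clauses.

**$\forall\exists$-SETH** [BC19]. For every rational $\rho\in(0,1)$ and every $\varepsilon>0$ there is $k$ such that the following cannot be decided in time $O(2^{(1-\varepsilon)s})$: given a $k$-CNF formula $\varphi(X,W)$ on $s$ variables with $|W|=\lfloor\rho s\rfloor$, is $\forall X\,\exists W\,\varphi$ true?

The *sparse version* replaces $k$-CNF formulas by CNF formulas with at most $ks$ clauses. We treat it as a separate assumption.

## 3 Output-sensitive enumeration of pieces

We use the following consequence of the ellipsoid method [GLS88, Sections 6.4–6.5]. Suppose a polytope in $\blacktriangle$ is defined by inequalities with $O(L)$-bit coefficients and has a separation oracle. Then $\mathrm{poly}(d,L)$ oracle calls and bit operations suffice to decide whether it is full-dimensional, and if so to find an interior point. The same bound holds for finding a vertex that optimizes a linear objective of size $\mathrm{poly}(d,L)$.

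The description (1) has up to $n^3$ inequalities, but they need not be checked one at a time.

**Lemma 3.1.** *Given the functions $D_e$ along a prefix, its cell has a separation oracle with running time $\tilde O(n^2)$.*

*Proof.* A run creates fewer than $2n$ clusters, so only $O(n^2)$ pairs $e$ are ever available. Each is available during an interval $I_e$ of steps. Given $\alpha$, tabulate an index maximizing $H_i(\alpha)$ in each of the $O(n^2)$ intervals. Then compare each $D_e(\alpha)$ with the maximum over $I_e$. ∎

**Theorem 3.2.** *List can be solved in time $\tilde O(Rn^3\min\{R,n^2\})$.*

*Proof.* We traverse the execution tree, finding children by Clarkson's method [Cla94] as in [BSS24]. At a node with cell $Q$, compute all available functions $D_e$ in time $\tilde O(n^2)$. Among pairs with identical functions, keep only the one that wins the tie. Let $J$ be the set of children found so far. For each candidate $e\notin J$, test whether
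$$Q\cap\{\alpha:D_e(\alpha)\le D_{e'}(\alpha)\text{ for all }e'\in J\}$$
is full-dimensional. If it is not, then $e$ is not a child.

Otherwise take an interior point $\alpha$, and find the candidate $e^*$ that minimizes $(D_{e^*}(\alpha),D_{e^*}(\mathbf v_0),\dots,D_{e^*}(\mathbf v_d))$ lexicographically. It is the unique closest candidate at some points arbitrarily near $\alpha$, so it is a child. It is new, because $D_e(\alpha)<D_{e'}(\alpha)$ for all $e'\in J$. Add it to $J$, and test $e$ again unless $e=e^*$.

There are $O(Rn)$ nodes, each with $O(n^2)$ tests, and one minimization per child. Clearly $|J|\le\min\{R,n^2\}$. On any cell, the minimum of $D_e$ over the children equals its minimum over all candidates, by continuity. Hence $Q$ is cut out of $\blacktriangle$ by comparing each node on its root path with that node's siblings. These siblings have disjoint subtrees, so there are fewer than $R$ of them. We separate over $Q$ using this list if its length is at most $n^2$, and using Lemma 3.1 otherwise. Each test then takes time $\tilde O(\min\{R,n^2\})$. ∎

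With two parameters we can bypass the internal nodes.

**Theorem 3.3.** *For $d\le2$, List can be solved in time $\tilde O(Rn^2)$.*

*Proof.* One run, with all its functions $D_e$, can be computed in time $\tilde O(n^2)$. Keep the available pairs in a heap. Keep the cross distances of each pair, in each metric, in an order-statistic tree. At a merge, move the entries belonging to the smaller cluster. Each distance moves $O(\log n)$ times.

Let $d=2$. Given its run, a piece with $\sigma$ sides can be computed by $O(\sigma)$ linear optimizations. Indeed, optimizing the outer normal of a side of the current hull either confirms that side or finds a new vertex. By Lemma 3.1 this takes time $\tilde O(\sigma n^2)$.

Start from any piece. Let $pq$ be a side that is not on the boundary of $\blacktriangle$, with outer normal $w$. Compute the run at $p+\eta(q-p)+\eta^2w$ for a symbolic infinitesimal $\eta>0$. This identifies the first neighbor along the side. Compute its polygon if it is new, advance $p$ to the end of the shared segment, and repeat until $q$ is reached.

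Each such run accounts for one ordered pair of pieces sharing a segment. The graph of these pairs is connected and planar, so there are $O(R)$ runs and $O(R)$ sides in total. For $d=1$, find the intervals from left to right in the same way. ∎

## 4 Encoding linear inequalities in median linkage

From now on we use only median linkage, with $d+1\ge3$ metrics numbered $0,\dots,d$.

**Problem setup.** Call $\alpha\in\blacktriangle$ *balanced* if $\alpha_0,\alpha_1,\alpha_2>1/4$.

**Definition 2.** A *system* consists of nonempty finite sets $\mathcal G,\mathcal K_1,\dots,\mathcal K_r$ of functions, where $r\ge1$, and functions $f_{ab}$ and $h_i$ for $a,b,i\in[N]$. All are affine maps $\blacktriangle\to(-1,1)$. No member of these sets, and no difference $f_{ab}-h_i$, is identically zero. A *solution* is a balanced $\alpha$ such that

- (i) $g(\alpha)>0$ for every $g\in\mathcal G$;
- (ii) each set $\mathcal K_i$ contains a function $k$ with $k(\alpha)<0$;
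- (iii) $f_{ab}(\alpha)<h_i(\alpha)$ for some $a,b,i$.

**Theorem 4.1.** *Given a system, one can construct an instance of ZeroLoss on $n=O\big(N\sum_i|\mathcal K_i|+\sqrt{|\mathcal G|}\big)$ points, or on any larger number of points, whose answer is yes if and only if the system has a solution. If there is no solution, then*
$$R\le 3+|\mathcal G|+(r+1)\prod_{i=1}^r|\mathcal K_i|.$$
*If the values of the functions at the vertices of $\blacktriangle$ are rationals with a common denominator $n^{O(1)}$, then $L=O(\log n)$ and the construction takes time $\tilde O(n^2)$.*

**Overview of techniques.** We build a core instance that tests (iii), and enclose it in wrappers that test (ii), (i) and balance.

Giving two points the *distance* $F$, for an affine function $F$, means that their distance in metric $j$ is $F(\mathbf v_j)$. We allow negative values and ignore the triangle inequality until the end. This is harmless, because adding a constant to all distances does not change any run.

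At each stage of the construction, the unspecified pairs are *far*. They receive one constant distance, which is at least $100$ and exceeds every specified distance in every metric. A *blob* is a set of points with mutual distance $-5$.

We use two facts about the median of a list.

- **(M1)** If no entry is below $x$ and at most half exceed $x$, then the median is $x$.
- **(M2)** If more than half of the entries equal $x$, then the median is $x$.

Two clusters are *remote* if more than half of their cross pairs are far. By (M2), their distance is then the far value. A cluster that is remote from two others is remote from their union. So once all clusters are pairwise remote, the tie-breaking rule determines the rest of the run.

### 4.1 The sweeper

Let $V$ be a set of points whose mutual distances exceed $-1$ in every metric, and let $A,B\subseteq V$ be disjoint. Put $P=|V|+12$ and $\mu_t=-3-1/(10t)$. The *sweeper* for $(V,A,B)$ is a set of new points $\Sigma=\{s_2,\dots,s_{3P+11}\}$ with the following distances.

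| Pair | Distance |
|---|---|
| $s_{t'}$ and $s_t$, for $t'<t$ | $\mu_t+40\alpha_{t'\bmod3}$ |
| a point of $A$ and $s_t$, for $t\le11$ | $\mu_t+40\alpha_0$ |
| a point of $B$ and $s_t$, for $t\le11$ | $\mu_t+40\alpha_1$ |
| a point of $V$ and $s_t$, for $t\ge12$ | $-2+40\alpha_{t\bmod3}$ |

At a balanced parameter all these distances exceed $6$. However, the summand $40$ affects only one metric for each pair, and medians can remove it.

**Lemma 4.2.** *Let $\alpha$ be balanced. Suppose the run has just merged the singletons $a\in A$ and $b\in B$, and all other points of $V\cup\Sigma$ are singletons. Suppose every cluster outside $V\cup\Sigma$ has distance greater than $-2$ from every nonempty subset of $V\cup\Sigma$. Then the next merges add the remaining points of $V\cup\Sigma$ to $\{a,b\}$ one at a time, in an order that depends only on $(a,b)$.*

*Proof.* The pair $a,b$ was closest and had distance above $-1$. So every pair not involving the growing cluster has distance above $-1$.

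Suppose the growing cluster is $Z_t=\{a,b,s_2,\dots,s_{t-1}\}$, which has $t$ points, where $2\le t\le 3P+11$. Fix a metric. No distance from $Z_t$ to $s_t$ is below $\mu_t$. The number exceeding $\mu_t$ is at most $\lceil t/3\rceil\le t/2$ if $t\le11$. If $t\ge12$, it is at most $2+\lceil(t-2)/3\rceil\le2+t/3\le t/2$. By (M1), $Z_t$ and $s_t$ are at distance $\mu_t<-3$.

For $t'>t$, the distance from $Z_t$ to $s_{t'}$ is at least $\mu_{t'}>\mu_t$. Now let $v\in V\setminus Z_t$. All its distances to $Z_t$ are at least $\mu_2=-3.05$. In metric $0$ (or metric $1$, if $v\in B$) they are all at least $-2$. By balance, $v$ is at distance at least $-2\cdot\frac14-3.05\cdot\frac34>-3$ from $Z_t$. Thus $s_t$ is added next, and by induction all of $\Sigma$ is absorbed in order.

After $\kappa<|V|$ further points have been absorbed, the cluster has $3P+12+\kappa<4P$ points. In each metric, at least $2P$ of them are at distance exactly $-2$ from any remaining point of $V$. By (M2), all remaining points of $V$ are at distance $-2$ from the cluster. They are absorbed in tie-breaking order. ∎

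### 4.2 The clock

The *core* contains sets $A$ and $B$, each indexed by $[N]$, with distance $f_{ab}$ between $a\in A$ and $b\in B$. It also contains a sweeper $\Sigma$ for $(A\cup B,A,B)$. Let
$$C^*=A\cup B\cup\Sigma,\qquad M=|C^*|>N .$$
Add clock points $c_1,\dots,c_{6M}$. Put $h_i=-3$ for $N<i<3M$, and for $1\le i<3M$ let
$$\lambda_{2i+1}=h_i-1,\qquad\lambda_{2i+2}=h_i .$$
The distance between $c_1$ and $c_2$ is $-4$. For $t\in\{2i+1,2i+2\}$ and $t'<t$, the distance between $c_{t'}$ and $c_t$ is
$$\lambda_t+40\alpha_j,\qquad\text{where }j=\begin{cases}0&\text{if }t'\le i,\\1&\text{if }i<t'\le2i,\\2&\text{if }t'=2i+1.\end{cases}$$
The distance from $c_t$ to each point of $C^*$ is $-2+40\alpha_j$ with $j=\lfloor(t-1)/(2M)\rfloor$.

**Lemma 4.3.** *Let $\alpha$ be generic and balanced. The run on the core forms $C^*$ if and only if (iii) holds. All such $\alpha$ that violate (iii) have the same run.*

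*Proof.* The only pairs of singletons at distance below $6$ are $\{c_1,c_2\}$ and the pairs in $A\times B$. So $c_1$ and $c_2$ merge first.

Suppose the only nonsingleton cluster is $C_s=\{c_1,\dots,c_s\}$, and let $t\in\{2i+1,2i+2\}$ with $t>s$.

- If $s<2i$, then $\min\{i,s\}>s/2$ of the distances from $C_s$ to $c_t$ carry the summand $40$ in metric $0$. The distance from $C_s$ to $c_t$ is therefore at least $\lambda_t+40\alpha_0>6$.
- If $s\in\{2i,2i+1\}$, then in each metric at most $i\le s/2$ of the distances carry the summand. By (M1), the distance from $C_s$ to $c_t$ is $\lambda_t$.

Since $\lambda_{2i+1}<\lambda_{2i+2}$, the clock point nearest to $C_s$ is $c_{s+1}$, at distance $\lambda_{s+1}<1$. No point of $C^*$ is as near. If $s\le2M$, its distance is $-2+40\alpha_0>6$. If $2M<s<6M$, its distance is at least $-2$, while $\lambda_{s+1}\le-3$. So for $s<6M$, the next merge either adds $c_{s+1}$ to the clock or joins a pair in $A\times B$.

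Suppose (iii) fails. By genericity, $h_i(\alpha)<f_{ab}(\alpha)$ for all $a,b,i$, so the clock runs to its end. In each metric, at least $4M$ clock points are at distance exactly $-2$ from each point of $C^*$, and the core has $7M$ points in all. By (M2), the clock now absorbs the points of $C^*$ one at a time at distance $-2$, in tie-breaking order. This run is independent of $\alpha$ and does not form $C^*$.

Suppose instead that $f_{ab}(\alpha)<h_i(\alpha)$ with $i\le N$. Then some pair in $A\times B$ merges while $s\le2i+1\le2M$. At that moment, $C_s$ and each remaining clock point have distance above $6$ from every nonempty subset of $C^*$. By Lemma 4.2, the run forms $C^*$. ∎

### 4.3 Two wrappers

A wrapper shifts the distances of an inner instance on a point set $V$, and adds new points. It *passes* at $\alpha$ if the points of $V$ perform their entire inner run before any of them joins a new point. It *fails* if the points of $V$ are absorbed one at a time by a cluster containing new points. In the latter case, no subset of $V$ with two or more points is formed.

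**Lemma 4.4 (Disjunctions).** *There is a wrapper with $O(|V|\sum_i|\mathcal K_i|)$ points that, at each generic $\alpha$, passes if (ii) holds and fails otherwise. Let $k_i^*$ minimize $k(\alpha)$ over $\mathcal K_i$. A passing run is determined by $(k_1^*,\dots,k_r^*)$ and the inner run. There are at most $r\prod_i|\mathcal K_i|$ failing runs.*

*Proof.* Shift the inner distances to be at least $3r+100$. For each $i$, add a blob $K_i$ of size $|V|+1$ at distance $3i$ from all of $V$. For each $k\in\mathcal K_i$, add a blob $Y_{i,k}$ of size $|V|+2$ at distance $3i+k$ from all of $K_i$.

The blobs form first. The run then proceeds in rounds $i=1,\dots,r$, where round $i$ has merge distances in $(3i-1,3i+1)$. Genericity gives $k_i^*(\alpha)\ne0$, and there are two cases.

- Suppose $k_i^*(\alpha)<0$, or $V$ was absorbed in an earlier round. Then $K_i$ merges with $Y_{i,k_i^*}$.
- Otherwise $K_i$ starts absorbing points of $V$. It remains a strict majority of its cluster. By (M2), this cluster stays at distance $3i$ from the rest of $V$ and at distance $3i+k$ from $Y_{i,k}$. It is remote from all other clusters. So it absorbs $V$ in tie-breaking order, and then merges with $Y_{i,k_i^*}$.

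In the resulting cluster, $K_i$ and $V$ each account for less than half of the points. Hence this cluster, and each unused blob $Y_{i,k}$, is remote from every other cluster.

If $V$ survives all rounds, it performs its inner run. In either case the remaining clusters are then pairwise remote. A failing run is determined by the minimizers and by the first $i$ with $k_i^*(\alpha)>0$. ∎

**Lemma 4.5 (Conjunction).** *There is a wrapper with $O(|V|+\sqrt{|\mathcal G|})$ points that, at each generic balanced $\alpha$, passes if (i) holds and fails otherwise. A passing run is determined by the inner run. There are at most $|\mathcal G|$ failing runs.*

*Proof.* Shift the inner distances to be at least $100$. Add sets $A',B'$ of size $\lceil\sqrt{|\mathcal G|}\rceil$, and assign each $g\in\mathcal G$ as the distance of its own pair in $A'\times B'$. Add a sweeper $\Sigma'$ for $(V\cup A'\cup B',A',B')$. Let $G=A'\cup B'\cup\Sigma'$, and add a blob $K$ of size $|G|+1$ at distance $0$ from all of $G$. The blob forms first.

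If (i) holds, every pair not involving $K$ has positive distance. By (M2), $K$ absorbs $G$ at distance $0$ in tie-breaking order, and it stays remote from the points of $V$. The inner run follows, and then one final merge.

If (i) fails, then by genericity some $g(\alpha)$ is negative. The next merge joins the pair with the least $g(\alpha)$. All distances from $K$ to other points are nonnegative, so Lemma 4.2 applies. The pair absorbs the rest of $V\cup G$ in an order determined by $g$, and finally joins $K$. ∎

*Proof of Theorem 4.1.* Wrap the core using Lemma 4.4, and wrap the result using Lemma 4.5. Then apply Lemma 4.4 again with the three sets $\{1/4-\alpha_j\}$, $j=0,1,2$. This outermost wrapper tests balance. Extra points can be added to it as far points, which take part only in the final merges among remote clusters.

By Lemmas 4.3–4.5, a generic $\alpha$ forms $C^*$ exactly when it is a solution. The solutions form a relatively open subset of $\blacktriangle$, so if one exists then a generic one exists.

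Suppose there is no solution, and classify the generic parameters by the first test they fail.

| First failed test | Number of runs, at most |
|---|---|
| balance | $3$ |
| (i) | $\lvert\mathcal G\rvert$ |
| (ii) | $r\prod_i\lvert\mathcal K_i\rvert$ |
| (iii) | $\prod_i\lvert\mathcal K_i\rvert$ |

Summing gives the bound on $R$.

Finally, clear denominators and add a constant so that the largest distance is at most twice the smallest. All $d+1$ distance functions are then metrics. Under the assumption on denominators, their entries are integers of size $n^{O(1)}$. ∎

## 5 Lower bounds for output-sensitive ERM

In the following statements, an algorithm must be correct on all instances. It need only meet the time bound on those with few pieces.

**Theorem 5.1.** *Assume $\forall\exists$-SETH, and let $\gamma,\varepsilon>0$. No algorithm for ZeroLoss with median linkage runs in time*
$$\tilde O\big(n^{3+\gamma+\min\{\gamma,2\}-\varepsilon}\big)$$
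*on all instances with $R\le n^\gamma$. Under the sparse version of the hypothesis, this remains true if an additional factor $2^{\mathrm{poly}(d)}$ is allowed.*

**Theorem 5.2.** *Assume SETH, and let $\gamma,\varepsilon>0$. There is a constant $d$ such that no algorithm for ZeroLoss with median linkage and $d+1$ metrics runs in time $\tilde O(n^{3+\gamma-\varepsilon})$ on all instances with $R\le n^\gamma$.*

**Corollary 5.3.** *Let $a,b\ge0$ be constants. Under $\forall\exists$-SETH, List can be solved in time $\tilde O(R^an^b)$ if and only if $a\ge1$, $b\ge3$ and $2a+b\ge7$. Under SETH, it cannot be solved in time $F(d)\cdot\tilde O(R^an^b)$ for any $b<3$ and any function $F$. Both statements also hold for ZeroLoss.*

*Proof.* The three inequalities say exactly that $a\gamma+b\ge3+\gamma+\min\{\gamma,2\}$ for all $\gamma>0$. The first statement thus follows from Theorems 3.2 and 5.1. For the second, apply Theorem 5.2 with $\varepsilon=\gamma$, where $\gamma$ is so small that $a\gamma+b<3$. ∎

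### 5.1 Selecting an assignment

Both reductions begin in the same way. We may assume that $\varepsilon<1$ and, by decreasing $\gamma$ and $\varepsilon$ slightly, that $\gamma$ is rational. Put $\omega=\min\{\gamma,2\}$ for Theorem 5.1 and $\omega=0$ for Theorem 5.2, and let $E=3+\gamma+\omega$. Choose an integer $r$ so large that $\delta=\gamma/r$ satisfies
$$\delta':=3\delta(1+1/\gamma)\le\varepsilon/(4E).$$

Let $\varphi(X,W)$ be a CNF formula with $s$ variables and $m$ clauses, in which $W$ holds a fraction $\omega/E$ of the variables. After adding $O(1)$ dummy variables, $|X|=(3+\gamma)\nu$ and $|W|=\omega\nu$, where $\nu$ and $\delta\nu$ are integers. Put $N=2^\nu$, so that $2^s=\Theta(N^E)$. We assume throughout that $N$ is large.

Split $X$ into $p=r+3$ parts. The parts $X_1,\dots,X_r$ have $\delta\nu$ variables each, and the last three have $\nu$ each. Split the clauses into blocks $1,\dots,T$ of at most $\beta$ clauses each, where $T$ and $\beta$ are chosen below, and add an empty block $0$.

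For an assignment $\zeta$ to one part, let $\pi_t(\zeta)\in\{0,\dots,2^\beta-1\}$ be the bit mask of the clauses in block $t$ that $\zeta$ satisfies. Let $U=\{0,\dots,2^\beta-1\}^p$. An assignment $\xi=(\xi_1,\dots,\xi_p)$ to $X$ has *patterns*
$$u^t=(\pi_t(\xi_1),\dots,\pi_t(\xi_p))\in U\qquad(0\le t\le T).$$

Introduce real variables $x_{t,i}$ and $z_t$ for $0\le t\le T$ and $i\in[p]$, and variables $y_1,\dots,y_r$. For $u\in U$ and an assignment $\zeta$ to $X_i$, define the affine functions
$$\ell_{t,u}=z_t+\sum_{j=1}^p(u_j^2-2u_jx_{t,j}),\qquad q_\zeta=\sum_{t=0}^T\big(\pi_t(\zeta)^2-2\pi_t(\zeta)x_{t,i}\big).$$
For every assignment $\xi$ to $X$,
$$\sum_t\ell_{t,u^t}=\sum_tz_t+\sum_iq_{\xi_i}.\tag{2}$$

Let $\theta>0$ be a threshold, chosen below. Let $a,b,c$ range over the $N$ assignments to each of the last three parts, and set
$$\mathcal K_i=\{q_\zeta-y_i:\zeta\text{ an assignment to }X_i\}\qquad(i\le r),$$
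$$f_{ab}=q_a+q_b+\sum_tz_t+\sum_iy_i-\theta,\qquad h_c=-q_c .$$
The set $\mathcal G$ will always contain every $\ell_{t,u}$. These choices have two properties.

**(S)** *At any point satisfying (i)–(iii), some assignment $\xi$ has $0<\ell_{t,u^t}<\theta$ for all $t$.* Add the $r+1$ inequalities that witness (ii) and (iii). By (2), the witnessing assignment has $\sum_t\ell_{t,u^t}<\theta$. Each term is positive by (i).

**(C)** *Every assignment $\xi$ has a canonical point satisfying (ii) and (iii), at which $\ell_{t,u}=\|u-u^t\|^2+\eta$ for all $t,u$, where $\eta=\theta/(T+r+2)$.* Take $x_{t,i}=u_i^t$, $z_t=\|u^t\|^2+\eta$ and $y_i=q_{\xi_i}+\eta$. For the last three parts $a,b,c$ of $\xi$, equation (2) gives $f_{ab}-h_c=(T+1+r)\eta-\theta<0$.

### 5.2 Testing satisfiability

Here $W$ is empty and $m\le ks$ for a constant $k$. Take $\beta=\lfloor\delta\nu/p\rfloor$, so that $T$ can be a fixed constant, and take $\theta=1/2$. Add $\ell_{t,u}-1/2$ to $\mathcal G$ whenever some clause of block $t$ is missing from all the masks $u_1,\dots,u_p$. Since $|U|\le N^\delta$, we have $|\mathcal G|\le N^{2\delta}$. The number of real variables is constant.

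**Lemma 5.4.** *Conditions (i)–(iii) hold at some real point if and only if $\varphi$ is satisfiable.*

*Proof.* The assignment given by (S) has $\ell_{t,u^t}<1/2$ for all $t$. By (i), none of its patterns misses a clause, so it satisfies $\varphi$.

Conversely, take the canonical point of a satisfying assignment. A pattern $u$ that misses a clause of block $t$ differs from $u^t$, so $\ell_{t,u}>1$. Hence (i) holds. ∎

### 5.3 Testing all existential assignments

Here $m\le\mathrm{poly}(\nu)$. Take
$$\beta=\left\lfloor\frac{\delta\nu}{2p\log_2(m+\nu)}\right\rfloor,\qquad T=\lceil m/\beta\rceil .$$
Let $P_j$ be the $(T+j)$-th prime for $j\in[\beta]$, and let $\Pi=\prod_jP_j$. Then $T<P_j\le(m+\nu)^2$, so $\Pi\le N^\delta$. Also $|U|^2\le N^\delta$.

For $t\ge1$, $u\in U$ and an assignment $w$ to $W$, define integers $\psi_t(u),\chi_t(w)\in[0,\Pi)$ by their residues modulo each $P_j$.

- The residue of $\psi_t(u)$ is $1$ if block $t$ has a $j$-th clause and it is missing from all masks of $u$. Otherwise it is $0$.
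- The residue of $\chi_t(w)$ is $1$ if block $t$ has a $j$-th clause and $w$ does not satisfy it. Otherwise it is $0$.

Modulo $P_j$, the sum $\sum_{t\ge1}\psi_t(u^t)\chi_t(w)$ counts the blocks whose $j$-th clause is false under $(\xi,w)$. This count is at most $T<P_j$. So $\varphi(\xi,w)$ is true exactly when the sum is a multiple of $\Pi$. The sum lies in $[0,T\Pi^2)$.

Put $\psi_0\equiv1$. Call $\chi=(\chi_0,\dots,\chi_T)$ a *test vector* if $\chi_0=-j\Pi$ for an integer $0\le j<T\Pi$, and there is a $w$ with $\chi_t=\chi_t(w)$ for all $t\ge1$. We have shown that
$$\forall w\ \neg\varphi(\xi,w)\quad\Longleftrightarrow\quad\sum_{t=0}^T\chi_t\psi_t(u^t)\ne0\ \text{ for every test vector }\chi.\tag{3}$$

Introduce further real variables $v_{t,t'}$ for $0\le t,t'\le T$, and take $\theta=1/(16T^2\Pi^6)$. Add to $\mathcal G$ the functions
$$\Pi^2(\ell_{t,u}+\ell_{t',u'})\pm\big(v_{t,t'}-\psi_t(u)\psi_{t'}(u')\big)\qquad\text{for all }t,t',u,u',\tag{4}$$
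$$\sum_{t,t'}\chi_t\chi_{t'}v_{t,t'}-\tfrac12\qquad\text{for all test vectors }\chi.\tag{5}$$
There are $O(T^2)$ real variables, and
$$|\mathcal G|\le(T+1)|U|+2(T+1)^2|U|^2+N^\omega T\Pi\le N^{\omega+2\delta}.$$

**Lemma 5.5.** *Conditions (i)–(iii) hold at some real point if and only if $\forall X\,\exists W\,\varphi$ is false.*

*Proof.* Suppose they hold, and take $\xi$ from (S). Positivity of (4) gives
$$|v_{t,t'}-\psi_t(u^t)\psi_{t'}(u^{t'})|<2\Pi^2\theta .$$
Every test vector has $\sum_t|\chi_t|\le2T\Pi^2$. Therefore
$$\Big|\sum_{t,t'}\chi_t\chi_{t'}v_{t,t'}-\Big(\sum_t\chi_t\psi_t(u^t)\Big)^2\Big|\le8T^2\Pi^6\theta=\tfrac12 .$$
Positivity of (5) now implies that the square is nonzero. By (3), no $w$ satisfies $\varphi(\xi,w)$.

Conversely, let $\xi$ have no satisfying extension. Take its canonical point, and set $v_{t,t'}=\psi_t(u^t)\psi_{t'}(u^{t'})$. If $(u,u')=(u^t,u^{t'})$, then (4) equals $2\Pi^2\eta>0$. Otherwise its first term exceeds $\Pi^2$, and its second has absolute value at most $\Pi^2$. By (3), each function (5) is the square of a nonzero integer minus $1/2$. Hence (i) holds. ∎

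### 5.4 Completing the reductions

*Proof of Theorems 5.1 and 5.2.* Choose $k$ from the relevant hypothesis with $\varepsilon/(2E)$ in place of $\varepsilon$, and with $\rho=\omega/E$ in the quantified case. For SETH, use the form with at most $ks$ clauses. In all cases $m\le\mathrm{poly}(\nu)$ after repeated clauses are removed. Build the functions of Section 5.2 or Section 5.3.

We first transfer them to the simplex. The coordinates of the points constructed in Lemmas 5.4 and 5.5 are bounded in absolute value by an integer $\Gamma=N^{O(1)}$. Number the real variables $3,\dots,d$, and substitute $20d\Gamma\alpha_j-2\Gamma$ for variable $j$. A value in $[-\Gamma,\Gamma]$ corresponds to $\alpha_j\in[\frac1{20d},\frac3{20d}]$. The remaining weight is at least $0.85$, and dividing it equally among $\alpha_0,\alpha_1,\alpha_2$ gives a balanced parameter.

Divide all functions by a common integer $N^{O(1)}$ so that their values lie in $(-1,1)$. None of the functions required to be nonzero in Definition 2 vanishes identically: each involves a variable $z_t$ or $y_i$, or has the form (5). We thus have a system, and it has a solution exactly when (i)–(iii) hold at some real point.

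The system has $\sum_i|\mathcal K_i|\le rN^\delta$, $\prod_i|\mathcal K_i|\le N^\gamma$ and $|\mathcal G|\le N^{\omega+2\delta}$. Since $\omega\le2$, Theorem 4.1 needs $O(N^{1+\delta})$ points. Apply it with $n=\lceil N^{1+\delta'}\rceil$. If the system has no solution, then $\omega\le\gamma$ gives
$$R\le N^{\gamma+3\delta}\le n^\gamma .$$

The bit length is $L=O(\log n)$. For Theorem 5.2, $d$ is a constant determined by $\gamma$ and $\varepsilon$. For Theorem 5.1, $d=O(T^2)$ is polylogarithmic in $n$. If the formula is sparse, then $T=O(\log\nu)$ and $d=O((\log\log n)^2)$. In every case, the permitted factors in $d$, $L$ and $\log n$ amount to $n^{o(1)}$.

Suppose the excluded algorithm exists. Run it for the $n^{E-\varepsilon+o(1)}$ steps that it may take when $R\le n^\gamma$. If it halts, use its answer. If it does not, then $R>n^\gamma$, so the system has a solution. By Lemma 5.4 or Lemma 5.5, this decides the formula. The instance is built in time $n^{2+o(1)}$, and $E-\varepsilon>2$. The total time is therefore
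$$N^{(1+\delta')(E-\varepsilon)+o(1)}\le N^{E-3\varepsilon/4+o(1)}=O\big(2^{(1-\varepsilon/(2E))s}\big),$$
which contradicts the choice of $k$. ∎

**Remark 1.** There is a reason to expect that the factor $\min\{R,n^2\}$ needs more than SETH. The execution tree has a certificate that can be checked in time $\tilde O(Rn^3)$. It gives an interior point of each piece. For each candidate function rejected at a node, it gives at most $d+1$ inconsistent strict inequalities, which exist by Helly's theorem. Fast certificates for both answers are the obstacle to deterministic reductions from satisfiability identified in [CGI+16].

## 6 Conclusion

Under $\forall\exists$-SETH, and with polynomial dependence on $d$ and the bit length, the region of achievable exponents for listing the pieces has two corners. One is the bound $R^2n^3$ of [BSS24], and the other is $Rn^5$.

Our lower bounds use median linkage, many metrics and tied distances. They leave room for savings in the exponent that shrink as $d$ grows, and Theorem 3.3 gives such a saving for $d\le2$. The exact exponents for each fixed $d$, and for families that use only single and complete linkage, remain open.

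## References

[ACH19] A. Abboud, V. Cohen-Addad and H. Houdrougé. Subquadratic high-dimensional hierarchical clustering. *NeurIPS*, 2019.

[AVW16] A. Abboud, V. Vassilevska Williams and J. Wang. Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. *SODA*, 2016.

[BC19] K. Bringmann and B. R. Chaudhury. Polyline simplification has cubic complexity. *SoCG*, 2019.

[BDG+24] M. Bateni, L. Dhulipala, K. N. Gowda, D. E. Hershkowitz, R. Jayaram and J. Łącki. It's hard to HAC average linkage! *ICALP*, 2024.

[BDL20] M.-F. Balcan, T. Dick and M. Lang. Learning to link. *ICLR*, 2020. arXiv:1907.00533.

[BNVW17] M.-F. Balcan, V. Nagarajan, E. Vitercik and C. White. Learning-theoretic foundations of algorithm configuration for combinatorial partitioning problems. *COLT*, 2017.

[BSS24] M.-F. Balcan, C. Seiler and D. Sharma. Accelerating ERM for data-driven algorithm design using output-sensitive techniques. *NeurIPS*, 2024. arXiv:2204.03569.

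[CGI+16] M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi and S. Schneider. Nondeterministic extensions of the Strong Exponential Time Hypothesis and consequences for non-reducibility. *ITCS*, 2016.

[Cla94] K. L. Clarkson. More output-sensitive geometric algorithms. *FOCS*, 1994.

[GLS88] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GR16] R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *ITCS*, 2016.

[IP01] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2), 2001.

[IPZ01] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[Sha26] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

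[Wil05] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348(2–3), 2005.

[Wil18] R. Williams. On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. *SODA*, 2018.
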